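# The Loss Surface of Deep Networks on Linearly Separable Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Linearly separable data is known to be easy for networks with one hidden layer, and a theorem of Nguyen and Hein asserts the same at any depth when the weight matrices have full rank. We show that this fails from two hidden layers on, even if the label is one of the input coordinates. Every pyramidal sigmoid or tanh network with at least two units in its second hidden layer has, on a suitable data set of this kind, a full-rank local minimum with positive definite Hessian and training error close to 1/2. The number of samples needs only be linear in the width, which is optimal up to a constant factor. We also identify the condition on the weights that should replace full rank.

## 1. Introduction

Most guarantees on the local minima of neural networks need a layer with about as many units as there are training samples. One hopes that much less is needed when the labels are simple, and the first test of this hope is linearly separable data.

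The squared loss can fail on such data (Brady et al., 1989), so one uses losses which do not penalize confident correct outputs. Separability then excludes suboptimal local minima for networks without hidden layers (Sontag & Sussmann, 1991). Apart from points with vanishing output weights, it also excludes them for one hidden layer of any width (Gori & Tesi, 1992; Frasconi et al., 1997). Similar results hold for one layer of leaky ReLUs (Brutzkus et al., 2018; Laurent & von Brecht, 2018) and for deep networks with a shallow shortcut branch (Liang et al., 2018). The last two papers also give counterexamples for ReLUs, based on units which are switched off. For plain deep networks with smooth increasing activations, the available statement is Theorem 5.3 of Nguyen & Hein (2017). Known suboptimal minima of wide smooth networks (Petzka & Sminchisescu, 2021; Ding et al., 2019) concern regression targets and do not bear on it.

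In this paper we take separability to its extreme and ask: *can a network get stuck when the label is handed to it as an input coordinate?* The answer is yes, at a strict local minimum, and for widths up to a constant fraction of the sample size. In particular, Theorem 5.3 of Nguyen & Hein is false. We determine exactly for which single-output architectures it holds, and we prove two replacements. One is a condition on the widths, sharp up to a constant factor for networks of constant width. The other is a condition on the weights which, for large input dimension, is necessary and sufficient almost everywhere.

## 2. Feedforward Networks and Separable Data

Let $(x_i,y_i)_{i=1}^N$ be the training set, with $x_i\in\mathbb R^d$ and $y_i\in\{\pm1\}$. The layers have widths $n_0=d,n_1,\dots,n_L=1$, and
$$f_0=x,\qquad g_l=W_l^Tf_{l-1}+b_l,\qquad f_l=\sigma(g_l).$$
The network is *pyramidal* if $n_1\ge\dots\ge n_L$. It predicts the sign of $g_L$. For $\theta=(W_l,b_l)_{l=1}^L$ the objective is
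$$\Phi(\theta)=\sum_{i=1}^N\lambda\big(y_i\,g_L(x_i)\big).$$
We say that $\theta$ has *full rank* if $\operatorname{rank}W_l=n_l$ for $2\le l\le L$. A local minimum is *non-degenerate* if its Hessian is positive definite.

We call $\lambda\in C^1(\mathbb R)$ a *threshold loss* if $\lambda'\le0$ and $\lambda'$ vanishes only at global minimizers. Examples are the logistic loss and the squared hinge loss. Another is
$$\lambda(t)=\max\{0,\beta-\tanh t\}^2,\qquad 0<\beta<1,\tag{1}$$
which is the loss of Nguyen & Hein (2017, Section 5) for a tanh output unit with targets $\pm\beta$.

Put $\delta_l=\partial g_L/\partial g_l$ and $r_i=y_i\lambda'(y_ig_L(x_i))$, and write $\circ$ for the componentwise product. Backpropagation gives $\delta_L=1$ and
$$\delta_l=\sigma'(g_l)\circ(W_{l+1}\delta_{l+1}),\qquad \nabla_{W_l}\Phi=\sum_ir_if_{l-1}(x_i)\delta_l(x_i)^T,\qquad \nabla_{b_l}\Phi=\sum_ir_i\delta_l(x_i).\tag{2}$$
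The data is *separable at layer $k$* if some affine function $A$ satisfies $y_iA(f_k(x_i))>0$ for all $i$. For $k=0$ we simply say *separable*.

**Lemma 2.1.** *Let $\lambda$ be a threshold loss, and let $\theta$ be a critical point at which $A$ separates the data at layer $k<L$. Then*
$$\sum_ir_iA(f_k(x_i))\,\delta_{k+1}(x_i)=0,\tag{3}$$
*and all coefficients $r_iA(f_k(x_i))$ are non-positive. If some component of $\delta_{k+1}$ has the same strict sign on all samples, then $\theta$ is a global minimum.*

**Proof.** Equation (3) is a linear combination of the gradients in (2). The signs follow from $\lambda'\le0$. Under the last condition all $r_i$ vanish, so every term of $\Phi$ is minimal. ∎

## 3. Main Result

We first examine the earlier statement, and then present and discuss our main result. Its proof is given in Section 4.

### 3.1. Previous Work

Nguyen & Hein use one output per class and a class of one-versus-all losses which includes (1). For separable inputs their statement reads as follows.

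**Statement 3.1** (Nguyen & Hein, 2017, Theorem 5.3(2)). *Let $\sigma\in C^1$ be strictly increasing. On separable data, every full-rank critical point is a global minimum.*

Their argument shows that, for each choice of a unit index $i$, a certain matrix has a non-zero column $p$. It then sets $i=p$, although $p$ depends on $i$. Four points show that this gap cannot be closed.

**Example 3.2.** Take $\sigma=\tanh$, the loss (1), and the inputs $(z,y)\in\{0,1\}\times\{\pm1\}$ with label $y$. Let $c=\operatorname{artanh}(1/\sqrt2)$, so that $\sigma'(c)=1/2$. Set
$$g_1=c\begin{pmatrix}z\\1-z\end{pmatrix},\qquad g_2=\frac{\sqrt2\,c}{9}\begin{pmatrix}4&-5\\-5&4\end{pmatrix}f_1+\frac{5c}9\begin{pmatrix}1\\1\end{pmatrix},\qquad g_3=f_{21}+f_{22}-\frac1{\sqrt2}.$$
On all four samples $g_2=g_1$ and $g_3=0$, so $r_i=y_i\lambda'(0)$. The two samples with the same $z$ cancel in every partial derivative, except in those for the weights attached to the input $y$. These are proportional to
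$$\delta_1|_{z=0}+\delta_1|_{z=1}=\tfrac{\sqrt2\,c}{6}\big[(1,-1)+(-1,1)\big]=0.$$
So this is a full-rank critical point with loss $4\beta^2$, whereas zero loss is attainable.

To get one output per class, add a unit with pre-activation zero to each hidden layer. Replace $W_2$ by $\operatorname{diag}(W_2,1)$, give $W_3$ the rows $(1,-1),(1,-1),(1,1)$, and put $b_3=(-1,1)/\sqrt2$. A sample now costs $\lambda(yg_{31})+\lambda(-yg_{32})$, with output gradient $y\lambda'(0)(1,-1)$. Since $W_3(1,-1)^T=(2,2,0)^T$, the same cancellations occur. Thus Statement 3.1 also fails in its original setting.

### 3.2. Main Result and Discussion

Example 3.2 leaves open whether such points are only saddles, or occur only in tiny networks. Our main result shows that neither is the case.

**Assumptions 3.3.**
1. $\sigma$ is the logistic sigmoid or $\tanh$.
2. $\lambda$ is $C^2$ near $0$, with $\lambda'(0)<0<\lambda''(0)$.

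All losses mentioned so far satisfy the second condition.

**Theorem 3.4.** *Let Assumptions 3.3 hold, and let $L\ge3$ and $\varepsilon>0$. There is a constant $C=C(L,\varepsilon,\lambda)$ with the following property. For every pyramidal architecture with $n_2\ge2$ and every $N\ge Cn_1$, there are $N$ distinct inputs*
$$x_i=(z_i,y_i)\in[-\varepsilon,\varepsilon]\times\{\pm1\},$$
*labelled by their second coordinate, and a point $\theta^*$ such that*

1. *$\theta^*$ is a non-degenerate local minimum of $\Phi$;*
2. *$\theta^*$ has full rank;*
3. *$\theta^*$ misclassifies at least $(\frac12-\varepsilon)N$ samples and is not a global minimum.*

The data consists of two tiny clusters at distance two, which a single neuron classifies correctly. By non-degeneracy, $\theta^*$ attracts gradient flow from a neighborhood and persists under all small perturbations of the inputs.

The theorem allows all hidden layers to have width $\lfloor N/C\rfloor$, so the number of parameters can be of order $N^2$. The order of the width is optimal by Theorem 5.1 below. We also obtain the exact range of validity of Statement 3.1 for one output.

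**Corollary 3.5.** *Let Assumptions 3.3 hold with a threshold loss, and consider a pyramidal network with $d\ge2$. All full-rank critical points are global minima on all separable data sets if and only if $L=1$ or $n_2=1$.*

**Proof.** If $L=1$ or $n_2=1$, every layer after the first has one unit. By (2), full rank then gives a component of $\delta_1$ with constant strict sign, and Lemma 2.1 applies. Otherwise $L\ge3$, and we use Theorem 3.4 with the inputs padded by zeros. ∎

## 4. Proof of Main Result

The proof has two parts. We first build a local minimum for a small network with one unit in its first layer. There, a weight on the input $y$ shifts the two classes in opposite directions along the $z$-axis. We make one class dense where the other is sparse, so that a small shift reduces the contrast between them. We then embed $n_1$ small networks in the given one and place their data sets far apart.

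Since $\tanh t=2/(1+e^{-2t})-1$, tanh and sigmoid networks differ by an invertible linear change of parameters which preserves ranks. We therefore assume that $\sigma$ is the sigmoid. Then $\sigma'=\sigma(1-\sigma)$, and $\sigma''>0$ on the negative axis.

### 4.1. Two Lemmas

Call $\theta$ *irrational* if no row of $W_2,\dots,W_L$ vanishes and, for each $l<L$, the range of $W_l^T$ contains a vector with rationally independent entries. Almost every $\theta$ is irrational. The next lemma is an infinitesimal relative of the identifiability theorem of Fefferman (1994).

**Lemma 4.1.** *Let $\theta$ be irrational. For $1\le l\le L$, let $P_l$ be an $\mathbb R^{n_l}$-valued polynomial in $f_0,\dots,f_{l-1}$, of degree at most one in $f_{l-1}$ when $l\ge2$. If $\sum_l\delta_l\cdot P_l$ vanishes for all inputs, then every $P_l$ is the zero polynomial.*

**Proof.** We start with the following fact. If $w\in\mathbb R^n$ has rationally independent entries, $c\in\mathbb R^n$, and $R_0,\dots,R_J$ are analytic on $\mathbb R^n$, then
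$$\sum_js^jR_j(\sigma(sw+c))=0\ \text{ for all }s\in\mathbb R\quad\Longrightarrow\quad R_0=\dots=R_J=0.\tag{4}$$
Indeed, as $s\to\infty$, the point $\sigma(sw+c)$ tends to some $e\in\{0,1\}^n$. Its $q$-th coordinate differs from $e_q$ by $(K_q+o(1))\exp(-|w_q|s)$, with $K_q\ne0$. Distinct monomials in the Taylor series at $e$ therefore decay at distinct rates. So a non-zero $R_j$ contributes a term asymptotic to a non-zero multiple of $s^j\exp(-\mu_js)$ for some $\mu_j\ge0$. Such terms cannot cancel, which proves (4).

Next we show, by downward induction on $l$, that the components of $f_l,\dots,f_{L-1}$ are algebraically independent functions of a free variable $f_l\in\mathbb R^{n_l}$. This is clear for $l=L-1$. Suppose that it holds for $l$, and that a polynomial $R(f_{l-1},f_l,\dots,f_{L-1})$ vanishes for all $f_{l-1}$. Substitute $f_{l-1}=a+sv$, where $W_l^Tv$ has rationally independent entries, and expand the first argument of $R$ in powers of $s$. By (4) and the induction hypothesis, the constant coefficient $R(a,\cdot)$ is the zero polynomial. As $a$ is arbitrary, $R=0$.

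Finally, define polynomials
$$E_1=P_1,\qquad E_{l+1}=W_{l+1}^T\big(f_l\circ(1-f_l)\circ E_l\big)+P_{l+1}.$$
By (2), $\sum_l\delta_l\cdot P_l=E_L$, so $E_L$ is the zero polynomial. The polynomial $E_l$ does not involve $f_l$. Hence the coefficient of $f_{lq}^2$ in $E_{l+1}$ is $-E_{lq}$ times the $q$-th row of $W_{l+1}$. Thus $E_{l+1}=0$ implies $E_l=0$ and $P_{l+1}=0$, and the claim follows. ∎

It is convenient to work first with weighted objectives $\sum_j\mu_j\lambda(y_jg(\theta,x_j))$, where $\mu_j>0$, $\sum_j\mu_j=1$, and $g$ is a smooth model. The weights are then removed as follows.

**Lemma 4.2.** *Let $\theta^0$ be a non-degenerate local minimum of a weighted objective, with $\lambda$ of class $C^2$ near its arguments. Suppose that the derivative of the gradient with respect to certain coordinates of the $x_j$ is surjective. Then for every $\eta>0$ there are $C$ and a neighborhood $U$ of $\theta^0$ such that the following holds for all $N\ge C$ and $\theta\in U$. One can change these coordinates and the weights by at most $\eta$, so that all weights are multiples of $1/N$ and $\theta$ is a non-degenerate local minimum.*

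**Proof.** By the implicit function theorem, the equation "gradient $=0$" can be solved for the chosen coordinates, continuously in $(\theta,\mu)$ near the given values. The Hessian stays positive definite. For large $N$, round $\mu$ to positive multiples of $1/N$ with sum one. ∎

Repeating the $j$-th point $N\mu_j$ times gives an ordinary training set of size $N$.

### 4.2. The Small Network

A *type* is a sequence of widths $k_1,\dots,k_L\in\{1,2,3\}$ with $k_1=k_L=1$ and $k_2\ge2$. The *small network* of this type has first layer $g_1=wz+vy+b$. Each unit in a layer $l\ge2$ is connected to all units in the layers $1,\dots,l-1$. These skip connections will later represent paths through the rest of the large network. For a unit $q$, we write $\delta_q$ for the derivative of the output with respect to the pre-activation of $q$.

Choose $h_0>0$ so small that, on $[-2h_0,2h_0]$, the loss is $C^2$ and
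$$\lambda'<0<\lambda'',\qquad \frac{|\lambda'(t)|}{|\lambda'(t)|+|\lambda'(-t)|}>\frac12-\varepsilon.\tag{5}$$
Let $\rho_k$ consist of the first $k$ entries of $(1,\sqrt2,\sqrt3)$. Choose $a\in\mathbb R^{k_2}$, depending only on $k_2$, with rationally independent entries and
$$\rho_{k_2}\cdot\sigma(a-\mathbf 1)=\rho_{k_2}\cdot\sigma(-\mathbf 1).\tag{6}$$
This is possible. Near $0$, equation (6) defines an analytic hypersurface whose normal at $0$ is not parallel to an integer vector. So each non-zero integer linear form vanishes only on a null subset of it.

Define the parameter $\vartheta^0$ as follows.

- The skip weights are zero, and $(w,v,b)=(1,0,0)$.
- $W_2=a^T$, $\;W_l=\rho_{k_{l-1}}\rho_{k_l}^T$ for $3\le l<L$, and $W_L=\frac{h_0}{10}\rho_{k_{L-1}}$.
- The other biases are such that $f_1=0$ would give $g_l=-\mathbf 1$ for $2\le l<L$, and $g_L=h_0$.

This is an irrational network with input $z$. Its output $h(z)$ lies in $(h_0/2,3h_0/2)$. It is non-constant by Lemma 4.1, since $h'=\delta_1$. As $g_3$ depends on $f_2$ only through $\rho_{k_2}\cdot f_2$, equation (6) gives
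$$h(-\infty)=h(+\infty)=h_0.\tag{7}$$
In particular, $h'$ takes both signs.

**Proposition 4.3.** *There are $C$ and a neighborhood $U$ of $\vartheta^0$ with the following property. For all $N_0\ge C$ and $\vartheta\in U$, there are $N_0$ inputs $(z_i,y_i)$, labelled by $y_i$, such that*

(a) *$\vartheta$ is a non-degenerate local minimum for the small network;*

(b) *for every unit $q$ in a layer $l\ge3$, the matrix $M_q=\sum_ir_i\,(\delta_q\varphi_l\varphi_l^T)(z_i,y_i)$ is positive definite, where $\varphi_l=(f_1,\dots,f_{l-2})$;*

(c) *all outputs lie in $(0,2h_0)$, and more than $(\frac12-\varepsilon)N_0$ labels are negative.*

Definiteness conditions like (b) go back to Fukumizu & Amari (2000) and are also used by Ding et al. (2019).

**Proof.** Let $\xi$ be a direction in parameter space, with first-layer components $(\dot w,\dot v,\dot b)$. The output has the form $\Psi(\sigma(wz+vy+b))$, where $\Psi$ is analytic and depends on the remaining parameters. Its derivative along $\xi$ at $\vartheta^0$ is
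$$u(z)+y\dot vh'(z),\qquad\text{where }u(z)=h'(z)(\dot wz+\dot b)+\dot\Psi(\sigma(z)).$$
In its second derivative along $\xi$, the part which is odd in $y$ is
$$2y\dot v\big[h''(z)(\dot wz+\dot b)+\tfrac{d}{dz}\dot\Psi(\sigma(z))\big]=2y\dot v\,(u'-\dot wh').\tag{8}$$
By Lemma 4.1, $u\equiv0$ and $\dot v=0$ together imply $\xi=0$.

*Step 1: a finite set of test points.* We claim that the $z$-derivatives of the single-sample gradients, for $z\in\mathbb R$ and $y=\pm1$, span the parameter space. If $\xi$ is orthogonal to all of them, then
$$u+y\dot vh'=c_y/\lambda'(yh)\qquad(y=\pm1)$$
with constants $c_y$. Suppose that $\dot v\ne0$. Subtracting gives an equation $h'=F(h)$ with $F\in C^1$. Since $h'$ has a zero, uniqueness of solutions makes $h$ constant, a contradiction. So $\dot v=0$. The ratio $\lambda'(t)/\lambda'(-t)$ is strictly monotone by (5), and $h$ is non-constant. Hence $c_+=c_-=0$, so $u\equiv0$ and $\xi=0$.

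Now take a basis of the space of functions $u$, together with the entries of all $\delta_q\varphi_l\varphi_l^T$ on and above the diagonal. By Lemma 4.1 these functions are linearly independent. Fix a finite set $Z\subset\mathbb R$ on which they remain independent, on which the above derivatives span, and on which $h'$ takes both signs.

*Step 2: a non-degenerate minimum.* Given a finite positive measure $\omega$ with compact support, give the sample $(z,y)$ the weight $d\omega(z)/|\lambda'(yh(z))|$. The derivative of the weighted objective along $\xi$ is then $-2\dot v\int h'\,d\omega$.

Let $\omega$ be Lebesgue measure on $[-R,R]$ plus positive masses at all points of $Z$, chosen so that $\int h'\,d\omega=0$. By (7), these masses can be taken to be $o(1)$ as $R\to\infty$. Then $\vartheta^0$ is critical, and by (8) its Hessian form is
$$Q(\xi)=\int\sum_{y=\pm1}\frac{\lambda''(yh)}{|\lambda'(yh)|}\,(u+y\dot vh')^2\,d\omega-4\dot v\int u'\,d\omega .$$
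Let $\kappa>0$ be a lower bound for $\lambda''/|\lambda'|$ on $[-2h_0,2h_0]$. Then
$$Q(\xi)\ge2\kappa\int_{-R}^R(u^2+\dot v^2h'^2)\,dz-4|\dot v|\,|u(R)-u(-R)|-o(1)|\xi|^2 .$$
By analyticity, the part of this integral over $[-1,1]$ is at least $c|\xi|^2$ for some $c>0$. Moreover, $u(z)=u_\pm+O(|z|e^{-|z|})|\xi|$ as $z\to\pm\infty$, with limits $u_\pm$ that are linear in $\xi$. Using also the range $R/2\le|z|\le R$, we get
$$Q(\xi)\ge2\kappa c|\xi|^2+\sum_\pm\big(\kappa Ru_\pm^2-4|\dot v||u_\pm|\big)-o(1)|\xi|^2\ge\Big(2\kappa c-\frac8{\kappa R}-o(1)\Big)|\xi|^2 .$$
Fix $R$ so large that $Q$ is positive definite. By Carathéodory's theorem, the Lebesgue part of $\omega$ can be replaced by finitely many positive masses without changing the gradient or the Hessian.

*Step 3: conditions (b) and (c).* So far $M_q=0$, because the two labels cancel at each $z$. By the choice of $Z$, there are real numbers $(\nu_z)_{z\in Z}$ with
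$$\sum_z\nu_zu(z)=0\ \text{ for all }u,\qquad \sum_z\nu_z(\delta_q\varphi_l\varphi_l^T)(z)=I\ \text{ for all }q.$$
Add $\eta\nu_z/|\lambda'(-h(z))|$ to the weight of $(z,-1)$. The derivative along $\xi$ changes by $\eta\sum_z\nu_z(u-\dot vh')(z)$. This is zero, because $h'$ is itself one of the functions $u$. Each $M_q$ becomes $\eta I$.

For small $\eta>0$ the weights stay positive, the Hessian stays positive definite, and (5) gives the weighted form of (c). Normalize the weights and apply Lemma 4.2 to the $z$-coordinates, which Step 1 permits. Conditions (b) and (c) are open, so they persist after shrinking $U$. ∎

There are finitely many types. We take $C$ to be the largest of their constants.

### 4.3. Proof of Theorem 3.4

*Chains.* For $2\le l\le L$ and $j\ge1$, put
$$\pi_l(j)=\min\big\{\lceil j/2\rceil,\ \max\{1,\lfloor n_l/2\rfloor\}\big\}.$$
The units of layer $l$ with the same value of $\pi_l$ form a *block*. Blocks have two or three units, unless $n_l=1$. For $1\le p\le n_1$, the *chain* of $p$ consists of unit $p$ of the first layer and the blocks $\pi_2(p),\dots,\pi_L(p)$. Its sizes form a type.

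Since the network is pyramidal, chains which share a block share all later blocks. Also, unit $j$ of any layer belongs to the chain of $j$.

Between consecutive members of a chain we use the weights of $\vartheta^0$ for its type. This is consistent on shared blocks. All other entries of $W_2,\dots,W_L$ are zero. Note that rows $2j-1$ and $2j$ of $W_2$ are equal.

*Limit networks.* Give each first-layer unit $p$ three parameters $(w_p,v_p,b_p)$, initially $(1,0,0)$. In the *$p$-th limit network*, unit $p$ outputs $\sigma(w_ps+v_py+b_p)$ on the input $(s,y)$. Every other first-layer unit $p'$ outputs the constant
$$e_{p'p}=\begin{cases}1&\text{if $p'<p$ and $p'$ is odd, or if $p'>p$ and $p'$ is even,}\\0&\text{otherwise.}\end{cases}$$
All limit networks share the layers $2,\dots,L$.

The vector $\sum_{p'\ne p}e_{p'p}(W_2)_{p',:}$ does not depend on $p$. Indeed, each pair $\{2j-1,2j\}$ contributes its common row once, and an unpaired last unit contributes nothing. So we can choose the biases such that, in every limit network, output zero of unit $p$ would give $g_l=-\mathbf 1$ for $2\le l<L$ and $g_L=h_0$.

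Next add $\tau>0$ to all diagonal entries $(W_l)_{jj}$ with $2\le l\le L$, and call the result $\theta^1$. For all small $\tau$ it has full rank, because the top square submatrix of each $W_l$ has a determinant which is a monic polynomial in $\tau$. Only weights within chains have changed.

In the $p$-th limit network, call the units of the chain of $p$ *active*. Call the other units of the layers $2,\dots,L-1$ *idle*. For small $\tau$, the following holds at $\theta^1$.

- No non-zero weight leads from an active unit to an idle one. The idle units have constant negative pre-activations.
- The matrices $W_3,\dots,W_L$ are non-negative, and every idle unit has a path of positive weights to the output.
- The active units form a small network with a parameter $\vartheta_p$ in the neighborhood $U$ for its type.

Write $N=\sum_pN_p$ with all $N_p\ge C$. For each $p$, take $N_p$ samples $(s_i,y_i)$ from Proposition 4.3 for $\vartheta_p$. Let $\Phi_p$ be the objective of the $p$-th limit network on these samples, and let $\Phi_\infty=\sum_p\Phi_p$.

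*The Hessian of $\Phi_\infty$.* Fix $p$ and a direction $\xi$. Regard the outputs of the active units as independent variables $\varphi$. The pre-activation of a unit $j$ in a layer $l\ge2$ is then a function $\gamma_j(\theta,\varphi)$, which involves only active outputs below layer $l$. Let dots denote derivatives along $\xi$ at $\theta^1$, with $\varphi$ fixed. With $m$ running over the active units and $i$ over the idle units of layer $l-1$,
$$\dot\gamma_j=\sum_m\dot W_{mj}\varphi_m+\sum_iW_{ij}\sigma'(\gamma_i)\dot\gamma_i+\text{const},\tag{9}$$
$$\ddot\gamma_j=\sum_i\Big[W_{ij}\big(\sigma'(\gamma_i)\ddot\gamma_i+\sigma''(\gamma_i)\dot\gamma_i^2\big)+2\dot W_{ij}\sigma'(\gamma_i)\dot\gamma_i\Big].$$
The $\gamma_i$ are negative constants, so $\sigma''(\gamma_i)>0$. By induction over the layers, each $\dot\gamma_j$ is affine in $\varphi$, say with linear part $\alpha_j\cdot\varphi$. Likewise, for every active unit $q$,
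$$\ddot\gamma_q=\sum_{j\text{ idle}}c_{jq}(\alpha_j\cdot\varphi)^2+\text{an affine function of }\varphi,\qquad c_{jq}\ge0.\tag{10}$$
If $q$ lies in layer $l$, then (10) involves only active outputs from the layers up to $l-2$. Every idle $j$ has $c_{jq}>0$ for some $q$, namely the first active unit on a positive path from $j$ to the output.

The numbers $(\dot w_p,\dot v_p,\dot b_p)$ and the coefficients of the affine functions $\dot\gamma_q$, for active $q$, form a direction $\zeta_p$ in the parameter space of the small network. This is where its skip connections are needed. By the chain rule, the output of the limit network at $\theta^1+t\xi$ equals the output of the small network at $\vartheta_p+t\zeta_p$, plus
$$\tfrac{t^2}2\sum_q\delta_q\ddot\gamma_q+O(t^3).$$
Since $\vartheta_p$ is critical, $\theta^1$ is critical for $\Phi_p$. For the same reason, the affine terms in (10) drop out when we sum over the samples with coefficients $r_i\delta_q$. Writing $Q_p$ for the Hessian form of the small network, we obtain
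$$\nabla^2\Phi_p(\theta^1)[\xi,\xi]=Q_p(\zeta_p)+\sum_{j,q}c_{jq}\,\alpha_j^TM_q\alpha_j\ \ge0.\tag{11}$$

Suppose that (11) vanishes for all $p$. By (a) and (b), in every limit network $\zeta_p=0$ and all $\alpha_j=0$. We show that $\xi=0$.

- The first-layer components of $\xi$ vanish because $\zeta_p=0$.
- For a weight from unit $m$ of a layer $l-1\ge1$ to unit $j$ of layer $l$, take $p=m$. The coefficient of $\varphi_m$ in (9) is exactly $\dot W_{mj}$, so $\dot W_{mj}=0$.
- Once all weight components and all lower bias components vanish, $\dot\gamma_j$ equals the bias component of unit $j$. Taking $p=j$ shows that it vanishes too.

Hence $\theta^1$ is a non-degenerate local minimum of $\Phi_\infty$.

*The actual network.* Let $D$ be large and put $\chi_p=(-1)^{p+1}$. Parametrize the first layer by
$$g_{1p}=w_p\chi_p(z-pD)+v_py+b_p,$$
which is an invertible linear change of coordinates. Place the samples of the $p$-th group at $z_i=pD+\chi_ps_i$.

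On these samples, unit $p$ behaves exactly as in the $p$-th limit network. Every other unit $p'$ has pre-activation $w_{p'}\chi_{p'}(p-p')D+O(1)$. As $D\to\infty$, its output therefore tends to $e_{p'p}$ and its first and second parameter derivatives tend to zero, uniformly near $\theta^1$.

Thus $\Phi\to\Phi_\infty$ in $C^2$ near $\theta^1$. For large $D$, the objective $\Phi$ has a non-degenerate local minimum $\theta^*$ arbitrarily close to $\theta^1$. It has full rank, and all its outputs lie in $(0,2h_0)$. By (c), it misclassifies more than $(\frac12-\varepsilon)N$ samples.

These properties survive a small perturbation which makes the $z_i$ distinct. They also survive a rescaling of $z$ into $[-\varepsilon,\varepsilon]$, with the weights on $z$ rescaled inversely.

Finally, a single path from the input $y$ realizes $g_L(x_i)=Ty_i$ for any $T\in\mathbb R$. So $\inf\Phi=N\inf\lambda$. Every term of $\Phi(\theta^*)$ exceeds $\inf\lambda$, since $\lambda'<0$ at its argument. Hence $\theta^*$ is not a global minimum. ∎

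## 5. Replacing the Rank Condition

We now give two valid replacements for Statement 3.1. Neither requires a pyramidal network.

The first concerns the widths. It moves along redundant directions at a local minimum, an idea familiar from low-rank factorization (Burer & Monteiro, 2005; Haeffele & Vidal, 2017).

**Theorem 5.1.** *Let $\sigma\in C^1$ with $\sigma'>0$, and let $\lambda$ be a threshold loss. Let $\theta$ be a local minimum at which the data is separable at a layer $k<L$. If $n_l\ge N-1$ for all $k<l\le L-2$, then $\theta$ is a global minimum.*

**Proof.** Take $k<L$ maximal. If $k=L-1$, Lemma 2.1 applies, so assume $k\le L-2$.

For $k<l\le L-2$, the matrix with rows $(f_l(x_i)^T,1)$ has rank less than $N$, since otherwise layer $l$ would be separable. It has at least $N$ columns. So there are $a_l$, $c_l$ and an index $p_l$ with $(a_l)_{p_l}=1$ and $a_l\cdot f_l(x_i)+c_l=0$ for all $i$.

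Let $w=W_L$ if $W_L\ne0$, and let $w$ be any non-zero vector otherwise. Choose $p_{L-1}$ with $w_{p_{L-1}}\ne0$. For each $k<l\le L-2$, add $t(a_l,c_l)$ to the incoming weights and bias of unit $p_{l+1}$ of layer $l+1$. No pre-activation on the data changes. Hence the new point $\theta(t)$ is a local minimum for small $t$.

Let $\tilde\delta$ be the derivative of $w\cdot f_{L-1}$ with respect to $g_{k+1}$. At $\theta(t)$ we claim that
$$\sum_ir_iA(f_k(x_i))\,\tilde\delta(x_i)=0.\tag{12}$$
For $W_L\ne0$ this is (3). For $W_L=0$, small changes of the lower layers preserve both the $r_i$ and local minimality. So $\sum_ir_i\,w\cdot f_{L-1}(x_i)=0$ under all such changes, and differentiating gives (12).

Component $p_{k+1}$ of (12) is a polynomial in $t$. Its coefficient of $t^{L-2-k}$ is
$$w_{p_{L-1}}\sum_ir_iA(f_k(x_i))\prod_{l=k+1}^{L-1}\sigma'(g_{lp_l}(x_i)).$$
This must vanish, and all terms of the sum are non-positive. Hence every $r_i$ is zero. ∎

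Consider now networks of fixed depth and constant width, under Assumptions 3.3 with a threshold loss. With one hidden layer, width $1$ excludes suboptimal local minima on separable data. With two or more hidden layers, Theorems 3.4 and 5.1 show that the width beyond which they are always excluded is $\Theta(N)$.

The second replacement concerns the weights. Write $g_L=H(g_1)$, so that $H:\mathbb R^{n_1}\to\mathbb R$ is the part of the network above the first pre-activations.

**Definition 5.2.** A *monotone direction* of $\theta$ is a vector $v\ne0$ with $v\cdot\nabla H\ge0$ on all of $\mathbb R^{n_1}$.

**Theorem 5.3.** *Let $\sigma$ be the sigmoid or $\tanh$, let $L\ge2$, and let $\lambda\in C^2$ satisfy $\lambda'<0<\lambda''$ everywhere, as the logistic loss does.*

1. *If $\theta$ has a monotone direction, then it is not a non-degenerate local minimum for any separable training set.*
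2. *If $d>n_1$, then almost every $\theta$ without a monotone direction is a suboptimal non-degenerate local minimum for some separable training set, possibly with repeated samples.*

**Proof.** 1. Let $\theta$ be critical and let $v$ be a monotone direction. By (3), $v\cdot\nabla H$ vanishes at every $g_1(x_i)$. These points are then minima of $v\cdot\nabla H$, so $v^T\nabla^2H\,v$ vanishes there as well. Thus the second derivative of $\Phi$ in the direction $\dot b_1=v$ is zero.

2. We may assume that $\sigma$ is the sigmoid, that $\theta$ is irrational, and that $\operatorname{rank}W_1=n_1$. Choose linear input coordinates $x=(z,t)\in\mathbb R^{d-1}\times\mathbb R$ in which the weights on $t$ vanish. The output is a non-constant function $h(z)$.

Split a direction as $(\xi,\dot v)$, where $\dot v$ changes the weights on $t$. The derivative of the output is $u(z)+t\,\dot v\cdot\delta_1(z)$, and the map $\xi\mapsto u$ is injective by Lemma 4.1. The vectors $\delta_1(z)$ run over all values of $\nabla H$. As there is no monotone direction, the convex cone they generate is $\mathbb R^{n_1}$.

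The $x$-derivatives of the single-sample gradients at the inputs $(z,y)$ with label $y$ span the parameter space. Indeed, orthogonality to the $t$-derivatives forces $\dot v=0$. Orthogonality to the $z$-derivatives then forces $u\equiv0$, as in Step 1 of Proposition 4.3.

Choose a finite set $Z$ on which these derivatives span and on which the functions $u$ remain independent. The vectors $\delta_1(z)$, $z\in Z$, then span $\mathbb R^{n_1}$, since the components of $\delta_1$ are among the functions $u$. After enlarging $Z$, there are $\omega_z>0$ with $\sum_z\omega_z\delta_1(z)=0$.

For $\tau\ge0$, consider the inputs $(z,\tau y)$ with label $y$ and weight $\omega_z/|\lambda'(yh(z))|$. The first derivative of their objective is $-2\tau\,\dot v\cdot\sum_z\omega_z\delta_1(z)=0$. In the second derivative of the output, the terms even in $y$ cancel between the two labels. So the Hessian form is
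$$Q_\tau=K_0(\xi)+\tau B(\xi,\dot v)+\tau^2K_1(\dot v).$$
Here $B$ is bilinear, and $K_0$ and $K_1$ are positively weighted sums of the squares $u(z)^2$ and $(\dot v\cdot\delta_1(z))^2$, respectively. Both are positive definite.

It follows that $Q_0+\eta Q_1$ is positive definite for small $\eta>0$. The same is then true of $Q_\tau+\eta Q_1$ for small $\tau>0$. The corresponding union of two weighted data sets is separated by the hyperplane $t=0$, and Lemma 4.2 removes the weights. The minimum is suboptimal, because $\lambda$ is strictly decreasing and the network attains arbitrarily large margins on separable data. ∎

The parameters without a monotone direction form an open set, since finitely many values of $\nabla H$ then generate $\mathbb R^{n_1}$ as a cone. This set is empty for one hidden layer. By part 1 and Theorem 3.4, it is non-empty for every pyramidal network with $n_2\ge2$.

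## 6. Discussion

One hidden layer is safe on separable data because each unit pushes the output in the same direction on all samples. A second hidden layer can reverse this direction from one sample to another, and full rank does not prevent that. As a result, even a label supplied as an input leaves the required width linear in the sample size.

Our data sets are constructed for the purpose and the first-layer weights are large, so we make no claim about training from standard initializations. The constant $C$ is not explicit and depends on the depth. It remains open whether the exact width threshold is $(1-o(1))N$, and whether Theorem 3.4 holds for unbounded activations such as softplus.
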